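\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diam}{diam}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title[Hyperuniformity without special functions]
{Hyperuniformity of three point processes on the sphere:
a proof without special functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Brauchart, Grabner, Kusner, and Ziefle proved that the spherical ensemble on
  $\Sph^2$ and jittered sampling on $\Sph^d$ (from equal-area cells of diameter
  $\mathcal{O}(N^{-1/d})$) are hyperuniform in three regimes, and that the same
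  holds for the harmonic ensemble up to a logarithm at threshold order. We give
  a short elementary proof of these theorems. For the harmonic ensemble, the
  usual estimates for Jacobi polynomials are replaced by Pythagoras' theorem
  for two reproducing kernels and a count of dimensions.
\end{abstract}
\maketitle

\section{Introduction}

If points are scattered independently in space, the number of them in a large
window has variance proportional to the volume of the window. In crystals, and
also in many disordered systems of repelling particles, the variance is of
smaller order. Torquato and Stillinger \cite{TS} called such systems
hyperuniform. Brauchart, Grabner, and Kusner \cite{BGK} adapted the notion to
sets of $N$ points on the sphere $\Sph^d$. There the windows are caps of radius
$\phi$, and one distinguishes three regimes according to the size of $\phi$.

Brauchart, Grabner, Kusner, and Ziefle \cite[Theorems~1--3]{BGKZ} treated three
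random models. They showed that the spherical ensemble and jittered sampling
are hyperuniform in every regime, and that the harmonic ensemble is
hyperuniform for large and small caps and loses at most a logarithm at
threshold order. The harmonic ensemble is the hardest case. Their proof expands
an exact formula for the intersection of two caps, writes the kernel as a
Jacobi polynomial, and applies two asymptotic formulas for Jacobi polynomials
and one for Bessel functions.

The variance of the harmonic ensemble had been estimated before by Beltr\'an,
Marzo, and Ortega-Cerd\`a \cite{BMO}. At threshold order it already appears, as
a difference of two traces, in the work of Marzo \cite[Proposition~3.1]{Marzo}.
Levi, Marzo, and Ortega-Cerd\`a \cite{LMO} found its asymptotics for fixed sets
of finite perimeter, and Beltr\'an, Etayo, Gigante, L\'opez-G\'omez, and Matzke
\cite{BEGLM} bounded it for balls in compact two-point homogeneous spaces. All
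these arguments rest on pointwise estimates for Jacobi polynomials. On general
compact manifolds, Garc\'ia Arias \cite[Lemmas~23 and~24]{GA} bounds the
variance through an $L^2$ tail estimate for the spectral projection, obtained
by a smoothing argument.

The purpose of this note is to prove the three theorems of \cite{BGKZ} without
any of these tools. With $s=\phi N^{1/d}$, we show that for all $N$ and $\phi$
the variance is $\mathcal{O}(s^{d-1})$ for the spherical ensemble, where $d=2$
(Section~\ref{sec:spherical}), and for jittered sampling from equal-area cells
of diameter $\mathcal{O}(N^{-1/d})$ (Section~\ref{sec:jittered}). For the
harmonic ensemble we obtain $\mathcal{O}(s^{d-1}\log(2+s))$
(Section~\ref{sec:harmonic}). Each of these bounds settles all three regimes at
once. We prove upper bounds only, which is what the three theorems assert. For
asymptotic formulas we refer to \cite{AZ,BGKZ,LMO}.

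The main simplification is Lemma~\ref{lem:key}. The reproducing kernels of
degrees $L$ and $L-m$ at a point are orthogonal for the weight
$1-\cos m\theta$, where $\theta$ is the distance to that point. Pythagoras'
theorem then bounds the weighted square integral of the first kernel by a
difference of two dimensions. The weight that controls the variance is a
nonnegative combination of these weights, so no formula for the kernel is
needed.

Several ingredients are borrowed. The reduction to a moment of the squared
kernel in Section~\ref{sec:caps} is a crude form of those in \cite{BGKZ,LMO},
and the triangle inequality is used in the same way in \cite{BEGLM}, following
\cite{BMO}. The orthogonality just mentioned is a variant of the classical one
for kernel polynomials \cite[Section~3.1]{Szego}. It is also a familiar idea
that a polynomial multiplier only sees the top degrees of a polynomial
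projection; see \cite{BD,Hardy} for orthogonal polynomial ensembles and
\cite{MRS} for concentration operators on $\Sph^2$. We have not found the
argument of Section~\ref{sec:harmonic} itself in the literature.

We write $\sigma$ for the rotation invariant probability measure on $\Sph^d$,
$d\geq1$, and $\theta(\bx,\by)=\arccos\langle\bx,\by\rangle$ for the geodesic
distance.

\section{Determinantal Point Processes}\label{sec:processes}

Let $\psi_1,\dots,\psi_N$ be an orthonormal basis of a subspace of
$L^2(\Sph^d,\sigma)$. The \emph{projection kernel} of this subspace is
$K(\bx,\by)=\sum_{i=1}^N\psi_i(\bx)\overline{\psi_i(\by)}$. It does not depend
on the basis, and orthonormality gives
\begin{equation}\label{eq:norm}
  \int_{\Sph^d}|K(\bx,\by)|^2\,\dd\sigma(\by)=K(\bx,\bx).
\end{equation}
The \emph{determinantal process} with kernel $K$ is the random set $\X_N$ of
$N$ points whose $k$-point intensities with respect to $\sigma$ are
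$\det(K(\bx_i,\bx_j))_{i,j=1}^k$; see \cite[Chapter~4]{HKPV}.

Let $\X_N(B)$ be the number of points in a measurable set $B$. The cases $k=1$
and $k=2$ give $\mathbb{E}\X_N(B)=\int_BK(\bx,\bx)\,\dd\sigma(\bx)$ and,
together with \eqref{eq:norm}, the standard variance formula
\begin{equation}\label{eq:var}
\begin{split}
  \mathbb{V}\X_N(B)
  &=\int_BK(\bx,\bx)\,\dd\sigma(\bx)
    -\int_B\int_B|K(\bx,\by)|^2\,\dd\sigma(\by)\,\dd\sigma(\bx)\\
  &=\int_B\int_{\Sph^d\setminus B}|K(\bx,\by)|^2
    \,\dd\sigma(\by)\,\dd\sigma(\bx).
\end{split}
\end{equation}
All our kernels will satisfy $K(\bx,\bx)=N$, so that
$\mathbb{E}\X_N(B)=N\sigma(B)$.

\section{Hyperuniformity on the Sphere}\label{sec:hyper}

For $0<\phi\leq\pi$, the cap $C(\bx,\phi)=\{\by:\theta(\bx,\by)<\phi\}$ has
measure
\begin{equation}\label{eq:cap}
  \sigma(C(\phi))=\gamma_d\int_0^\phi(\sin u)^{d-1}\,\dd u,
  \qquad \gamma_d^{-1}=\int_0^\pi(\sin u)^{d-1}\,\dd u.
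\end{equation}
Thus $\sigma(C(\phi))\asymp\phi^d$, by which we mean that the ratio lies
between two positive constants depending only on $d$. The following notions are
those of \cite{BGKZ}.

\begin{definition}
  The \emph{number variance} of a process $\X_N$ with $N$ points and mean
  measure $N\sigma$ is
  \begin{equation*}
    V(\X_N,\phi)=\int_{\Sph^d}\mathbb{V}\X_N(C(\bz,\phi))\,\dd\sigma(\bz).
  \end{equation*}
  (For a rotation invariant process the integrand is constant.) A sequence of
  such processes with $N\to\infty$ is \emph{hyperuniform}
  \begin{itemize}
  \item \emph{for large caps} if $V(\X_N,\phi)=o(N)$ for each fixed
    $\phi\in(0,\frac\pi2)$;
  \item \emph{for small caps} if $V(\X_N,\phi_N)=o(N\sigma(C(\phi_N)))$
    whenever $\phi_N\to0$ and $N\sigma(C(\phi_N))\to\infty$;
  \item \emph{at threshold order} if
    $\limsup_{N\to\infty}V(\X_N,tN^{-1/d})=\mathcal{O}(t^{d-1})$ as
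    $t\to\infty$.
  \end{itemize}
\end{definition}

Put $s=\phi N^{1/d}$, so that $N\sigma(C(\phi))\asymp s^d$. In the first two
regimes $s\to\infty$ and the requirement is $V=o(s^d)$. In the third, $s=t$.
Consequently, a bound
\begin{equation}\label{eq:strong}
  V(\X_N,\phi)=\mathcal{O}(s^{d-1})\quad\text{uniformly in $N$ and $\phi$}
\end{equation}
implies hyperuniformity in all three regimes. Likewise, a bound
\begin{equation}\label{eq:weak}
  V(\X_N,\phi)=\mathcal{O}\bigl(s^{d-1}\log(2+s)\bigr)
  \quad\text{uniformly in $N$ and $\phi$}
\end{equation}
implies it in the first two and gives $\mathcal{O}(t^{d-1}\log t)$ in the
third.

\section{The Difference of Two Spherical Caps}\label{sec:caps}

The only geometric fact we need is the triangle inequality.

\begin{lemma}\label{lem:moment}
  Let $\X_N$ be determinantal with a projection kernel satisfying
  $K(\bx,\bx)=N$. Then, for $0<\phi\leq\pi$,
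  \begin{equation*}
    V(\X_N,\phi)\leq\gamma_d\,\phi^{d-1}
    \iint\min(\theta(\bx,\by),\phi)\,|K(\bx,\by)|^2
    \,\dd\sigma(\by)\,\dd\sigma(\bx).
  \end{equation*}
\end{lemma}

\begin{proof}
  Take $B=C(\bz,\phi)$ in \eqref{eq:var} and integrate over $\bz$. Since
  $\bx\in C(\bz,\phi)$ if and only if $\bz\in C(\bx,\phi)$, we get
  \begin{equation*}
    V(\X_N,\phi)=\iint\sigma\bigl(C(\bx,\phi)\setminus C(\by,\phi)\bigr)
    \,|K(\bx,\by)|^2\,\dd\sigma(\by)\,\dd\sigma(\bx).
  \end{equation*}
  Every $\bz\in C(\bx,\phi)\setminus C(\by,\phi)$ satisfies
  $\phi-\theta(\bx,\by)\leq\theta(\bx,\bz)<\phi$. By \eqref{eq:cap}, these
  inequalities define a set of measure at most
  $\gamma_d\phi^{d-1}\min(\theta(\bx,\by),\phi)$.
\end{proof}

\section{The Spherical Ensemble}\label{sec:spherical}

Let $A$ and $B$ be independent $N\times N$ matrices with independent standard
complex Gaussian entries. The spherical ensemble $\X_N^S$ consists of the
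points of $\Sph^2$ whose stereographic coordinates are the eigenvalues of
$A^{-1}B$. As in \cite{BGKZ}, we start from Krishnapur's description of this
process (\cite{Krishnapur}; see also \cite[Section~4.3.8]{HKPV}). It is
determinantal with respect to $\sigma$, with projection kernel
\begin{equation*}
  K(\bx,\by)=
  N\left(\frac{1+z\overline w}{\sqrt{(1+|z|^2)(1+|w|^2)}}\right)^{N-1},
\end{equation*}
where $z$ and $w$ are the coordinates of $\bx$ and $\by$.

\begin{theorem}\label{thm:spherical}
  For $N\geq1$ and $0<\phi\leq\pi$ we have
  $V(\X_N^S,\phi)\leq\frac{\sqrt\pi}2\,\phi\sqrt N$. Hence $\X_N^S$ is
  hyperuniform for large caps, for small caps, and at threshold order.
\end{theorem}

\begin{proof}
  Fix $\bx$ and write $\theta=\theta(\bx,\by)$. The formula for the chordal
  distance gives
  \begin{equation*}
    \cos^2\frac\theta2=1-\frac{|z-w|^2}{(1+|z|^2)(1+|w|^2)}
    =\frac{|1+z\overline w|^2}{(1+|z|^2)(1+|w|^2)},
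  \end{equation*}
  so $|K(\bx,\by)|=N\cos^{N-1}\frac\theta2$. Under $\sigma$, the distance
  $\theta$ has density $\sin\frac\theta2\cos\frac\theta2$. Integrating by parts
  and using $\cos u\leq e^{-u^2/2}$ on $[0,\frac\pi2]$, we find
  \begin{align*}
    \int\theta\,|K(\bx,\by)|^2\,\dd\sigma(\by)
    &=N^2\int_0^\pi\theta\cos^{2N-1}\frac\theta2\,\sin\frac\theta2\,\dd\theta\\
    &=N\int_0^\pi\cos^{2N}\frac\theta2\,\dd\theta
    \leq N\int_0^\infty e^{-N\theta^2/4}\,\dd\theta=\sqrt{\pi N}.
  \end{align*}
  Lemma~\ref{lem:moment} with $\gamma_2=\frac12$ gives the stated bound, which
  has the form \eqref{eq:strong}.
\end{proof}

\section{The Harmonic Ensemble}\label{sec:harmonic}

Let $\Pi_L$ be the space of restrictions to $\Sph^d$ of real polynomials of
degree at most $L$. It is the span of the spherical harmonics of degree at most
$L$, and its dimension is (see \cite{Mueller})
\begin{equation}\label{eq:dim}
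  N_L=\frac2{d!}\Bigl(L+\frac d2\Bigr)\prod_{j=1}^{d-1}(L+j).
\end{equation}
The harmonic ensemble $\X_L^H$ of \cite{BMO} is the determinantal process given
by the projection kernel $K_L$ of $\Pi_L$. This kernel is real, and it has the
reproducing property
\begin{equation}\label{eq:reproduce}
  \int K_L(\bx,\by)p(\by)\,\dd\sigma(\by)=p(\bx)\qquad(p\in\Pi_L).
\end{equation}
Since $\Pi_L$ is rotation invariant, $K_L(\bx,\bx)$ is constant, and so it
equals its integral $N_L$.

\begin{lemma}\label{lem:key}
  For all integers $L,m\geq1$ and all $\bx\in\Sph^d$,
  \begin{equation*}
    \int\bigl(1-\cos m\theta(\bx,\by)\bigr)K_L(\bx,\by)^2\,\dd\sigma(\by)
    \leq2dN_L\min\Bigl(1,\frac mL\Bigr).
  \end{equation*}
\end{lemma}

\begin{proof}
  By \eqref{eq:norm} the integral is at most $2N_L$, so we may assume that
  $m\leq L$. Put
  \begin{equation*}
    f=K_L(\bx,\cdot),\qquad g=K_{L-m}(\bx,\cdot),\qquad
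    q=1-\cos m\theta(\bx,\cdot).
  \end{equation*}
  As $\cos m\theta$ is a polynomial of degree $m$ in
  $\cos\theta=\langle\bx,\cdot\rangle$, we have $qg\in\Pi_L$. Hence
  \eqref{eq:reproduce} gives $\int qfg\,\dd\sigma=q(\bx)g(\bx)=0$. It also
  gives $\int f^2\,\dd\sigma=N_L$ and
  $\int fg\,\dd\sigma=\int g^2\,\dd\sigma=N_{L-m}$. Since $0\leq q\leq2$,
  \begin{align*}
    \int qf^2\,\dd\sigma
    &\leq\int q(f^2+g^2)\,\dd\sigma=\int q(f-g)^2\,\dd\sigma\\
    &\leq2\int(f-g)^2\,\dd\sigma=2(N_L-N_{L-m}).
  \end{align*}
  Comparing the $d$ linear factors in \eqref{eq:dim} one by one, we get
  $N_{L-m}/N_L\geq(1-m/L)^d\geq1-dm/L$, and the lemma follows.
\end{proof}

We write $\log^+u=\max(0,\log u)$.

\begin{theorem}\label{thm:harmonic}
  For $L\geq1$ and $0<\phi\leq\pi$ we have
  \begin{equation}\label{eq:harmonic}
    V(\X_L^H,\phi)\leq\frac{8d\gamma_d}\pi\,\frac{N_L}L\,\phi^{d-1}
    \bigl(3+\log^+(L\phi)\bigr).
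  \end{equation}
  Hence $\X_L^H$ is hyperuniform for large caps and for small caps, and
  \begin{equation*}
    \limsup_{L\to\infty}V(\X_L^H,tN_L^{-1/d})
    =\mathcal{O}(t^{d-1}\log t)=o(t^d)\qquad\text{as }t\to\infty.
  \end{equation*}
\end{theorem}

\begin{proof}
  For $0\leq\theta\leq\pi$, the coefficients of $\Ind_{(0,\theta)}$ in the
  orthonormal basis $(\sqrt{2/\pi}\sin mu)_{m\geq1}$ of $L^2(0,\pi)$ are
  $\sqrt{2/\pi}\,(1-\cos m\theta)/m$. Parseval's identity for
  $\Ind_{(0,\theta)}$ and $\Ind_{(0,\phi)}$ therefore reads
  \begin{equation*}
    \min(\theta,\phi)=
    \frac2\pi\sum_{m=1}^\infty\frac{(1-\cos m\phi)(1-\cos m\theta)}{m^2}.
  \end{equation*}
  All terms are nonnegative, so we may integrate them one at a time against
  $K_L^2$. Lemma~\ref{lem:key} and the inequality
  $1-\cos m\phi\leq2\min(1,m\phi)$ yield
  \begin{multline*}
    \int\min(\theta(\bx,\by),\phi)\,K_L(\bx,\by)^2\,\dd\sigma(\by)\\
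    \leq\frac{8dN_L}\pi\sum_{m=1}^\infty
    \min\Bigl(\phi,\frac1m\Bigr)\min\Bigl(\frac1L,\frac1m\Bigr).
  \end{multline*}
  The last sum is at most
  \begin{equation*}
    \sum_{m\leq1/\phi}\frac\phi L+\sum_{1/\phi<m\leq L}\frac1{mL}
    +\sum_{m>L}\frac1{m^2}
    \leq\frac1L+\frac{1+\log^+(L\phi)}L+\frac1L.
  \end{equation*}
  Now Lemma~\ref{lem:moment} gives \eqref{eq:harmonic}. Since $N_L\asymp L^d$,
  this bound has the form \eqref{eq:weak}, which implies the other assertions.
\end{proof}

\section{Jittered Sampling}\label{sec:jittered}

For each $N$, let $\mathcal{A}=\{A_1,\dots,A_N\}$ be a measurable partition of
$\Sph^d$ with
\begin{equation}\label{eq:partition}
  \sigma(A_i)=\frac1N,\qquad\diam(A_i)\leq DN^{-1/d}\qquad(1\leq i\leq N),
\end{equation}
where diameters are geodesic and $D$ is independent of $N$. Such partitions
exist; see for instance \cite{GL}. Jittered sampling is the process
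$\X_N^{\mathcal{A}}$ that places one uniformly distributed point in each cell,
independently of the others.

This process is determinantal, as was observed in \cite{BGKZ}. To see this
directly, take the projection kernel of the orthonormal functions
$\sqrt N\,\Ind_{A_i}$,
\begin{equation*}
  K(\bx,\by)=N\sum_{i=1}^N\Ind_{A_i}(\bx)\Ind_{A_i}(\by).
\end{equation*}
By independence, the $k$-point intensity of $\X_N^{\mathcal{A}}$ is $N^k$ if
$\bx_1,\dots,\bx_k$ lie in distinct cells, and $0$ otherwise. The matrix
$(K(\bx_i,\bx_j))_{i,j=1}^k$ is $N$ times the identity in the first case and
has two equal rows in the second. So its determinant equals the intensity.

\begin{theorem}\label{thm:jittered}
  Assume \eqref{eq:partition}. For $N\geq1$ and $0<\phi\leq\pi$ we have
  $V(\X_N^{\mathcal{A}},\phi)\leq\gamma_dD\,\phi^{d-1}N^{1-1/d}$. Hence
  $\X_N^{\mathcal{A}}$ is hyperuniform for large caps, for small caps, and at
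  threshold order.
\end{theorem}

\begin{proof}
  The kernel vanishes unless $\theta(\bx,\by)\leq DN^{-1/d}$. By
  \eqref{eq:norm}, the double integral in Lemma~\ref{lem:moment} is therefore
  at most $DN^{1-1/d}$. This gives the stated bound, which has the form
  \eqref{eq:strong}.
\end{proof}

\end{document}
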